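# Bures–Wasserstein Fréchet Regression Can Need Nearly as Many Samples as Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression predicts a $d\times d$ covariance matrix as a Bures–Wasserstein barycenter with signed weights. For ordinary barycenters of well-conditioned matrices, the sample size needed for a given relative accuracy does not depend on $d$. We show that negative weights destroy this property. Fix $\varepsilon\in(0,1)$ and any covariate distribution and query that produce negative weights with positive probability. For large $d$, every estimator then needs more than $d^{1-\varepsilon}$ observations to bring its worst-case relative squared error below $1/20$. This holds even when the population objective has a unique positive-definite minimizer with quadratic growth and all conditioning constants are polylogarithmic in $d$. For a fixed eigenvalue range, dimension-free estimation of such problems is possible exactly up to the Spectral Dominance threshold of Nguyen and Uribe. We also give an example with no covariate effect, and a query polylogarithmically far from the data, in which the standard estimator fails with $d^{1-\varepsilon}$ observations while one pass of stochastic gradient descent succeeds. Finally, given the covariate mean and covariance, a continuation method attains a dimension-free $1/n$ rate without any dominance condition, provided the problem is uniformly well posed between the mean and the query and the regression curve is Lipschitz in operator norm. The lower bounds come from embedding a locally decodable code in the regression objective.

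## 1 Introduction

Covariance matrices and network Laplacians are increasingly used as responses in regression, and their dimension $d$ often exceeds the number $n$ of observations. The ant networks analyzed by Nguyen and Uribe [1], for instance, have $d=113$ and $n=11$.

The global Fréchet regression of Petersen and Müller [2] treats such responses as points of a metric space. Let $(X,\Sigma)$ take values in $\mathbb R^p\times\mathbb S^d_{++}$, where $X$ has mean $\bar x$ and covariance $V\succ0$. Under the Bures–Wasserstein (BW) distance $W_2$, the prediction at a query $x$ is the minimizer $S_*$ of
$$F(S)=\mathbb E\big[w\,W_2^2(S,\Sigma)\big],\qquad w=1+(X-\bar x)^\top V^{-1}(x-\bar x). \tag{1}$$
Given $n$ independent observations, the standard estimator is
$$\hat S_{\rm emp}\in\arg\min_{S\in\mathbb S^d_+}\sum_{i=1}^n\lambda_iW_2^2(S,\Sigma_i),\qquad \lambda_i=\tfrac1n\big[1+(X_i-\bar X)^\top\hat V^{-1}(x-\bar X)\big], \tag{2}$$
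where $\bar X$ and $\hat V$ are the empirical mean and covariance.

The weights can be negative. Nguyen and Uribe [1] proved that (2) has a positive-definite solution under a condition they call *Spectral Dominance of Positive Weights*, and they named large $d$ as a main direction for further work. The positive-weight theory gives grounds for optimism, since barycenters can be estimated at dimension-free rates [3, 4]. This leads to our question: *if the signed problem is well posed, can its solution be learned from a number of observations that does not grow with the dimension?*

In general it cannot. With negative weights, $F$ can have $2^{d/2}$ wells. A small part of the response distribution can then select the deepest well through parity checks, in such a way that each observed matrix reveals only one bit about the selection.

**Our contributions.**

1. **A nearly linear lower bound.** If $\mathbb P(w<0)>0$, then in the worst case every estimator needs more than $d^{1-\varepsilon}$ observations, even on well-posed problems with polylogarithmic conditioning (Theorem 3.2). With nonnegative weights, polylogarithmically many observations suffice under the same assumptions.
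2. **The statistical meaning of Spectral Dominance.** For a fixed eigenvalue range, the population form of this condition is the exact boundary of dimension-free estimation (Theorem 3.3).
3. **Failure of exact minimization.** With polylogarithmic conditioning and query distance, estimator (2) can be as bad as predicting the zero matrix, although $X$ and $\Sigma$ are independent and $n=\lfloor d^{1-\varepsilon}\rfloor$. Stochastic gradient descent is accurate on the same data (Theorem 3.6).
4. **Dimension-free estimation beyond dominance.** If the problem is uniformly well posed from $\bar x$ to $x$ and the regression curve is Lipschitz in operator norm, a one-pass continuation method that knows $\bar x$ and $V$ has relative risk $O(1/n)$, uniformly in $d$ (Theorem 4.2).

## 2 Related Work

**Rates for barycenters and regression.** Le Gouic, Paris, Rigollet and Stromme [3] obtained dimension-free rates for empirical barycenters under a geodesic extendibility condition. Chewi et al. [5] and Altschuler et al. [4] analyzed gradient methods for BW barycenters, the latter with dimension-free guarantees. These results concern positive weights. For BW regression, Xu and Li [6] proved root-$n$ rates up to logarithms under eigenvalue, uniqueness and growth assumptions, with constants that may depend on $d$. Our lower bounds show that, when such assumptions are imposed at the query, no estimator can remove that dependence.

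**Signed barycenters.** Existence, uniqueness, duality and consistency in Wasserstein space are studied in [7, 8, 9]. Existence and convergence to stationary points are studied in [1] for the BW manifold and in [10] for manifolds of bounded curvature. These works do not address how the sample size must scale with $d$.

**Empirical minimization and stochastic gradients.** In stochastic convex optimization, empirical minimizers can need many more samples than stochastic gradient descent [11, 12]. Those examples use specially designed losses, whereas the loss here is fixed. Theorem 3.2 also differs in applying to every estimator.

**Codes and matrix norms.** We use the classical code of even-weight checks along affine lines, a lifted code in the terminology of [13], which is locally decodable in the sense of [14]. Briët, Naor and Regev [15] used locally decodable codes to obtain lower bounds in Banach space geometry. Li and Woodruff [16] encoded parities in singular values to prove streaming lower bounds. We draw on both ideas. The additional work is to realize the code with BW distances while controlling the objective on the whole cone.

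## 3 Sample complexity of Bures–Wasserstein conditional barycenters

### 3.1 Regular problems

A *design* consists of the law of $X$ and the query $x$. Let $\mu_\pm=\mathbb E[w_\pm]$ be the expected positive and negative parts of $w$, so that $\mu_+-\mu_-=1$ and $\mu_++\mu_-=\mathbb E|w|$. We assume $\Sigma=A^2$ with
$$A\in\mathcal A_\delta:=\{A:(1-\delta)I\preceq A\preceq(1+\delta)I\},\qquad 0<\delta<1.$$
After rescaling, this describes any eigenvalue range whose endpoints have ratio $\kappa=\big(\frac{1+\delta}{1-\delta}\big)^2$.

The condition of [1] reads $\sum_{\lambda_i>0}\lambda_i\sqrt{\lambda_{\min}(\Sigma_i)}>\sum_{\lambda_i<0}|\lambda_i|\sqrt{\lambda_{\max}(\Sigma_i)}$. Its population form for this range is $(1-\delta)\mu_+>(1+\delta)\mu_-$, that is,
$$\delta\,\mathbb E|w|<1. \tag{3}$$

To separate statistical difficulty from ill-posedness, we consider only well-posed problems.

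**Definition 3.1.** Let $0<\gamma\le1$. A law of $(X,\Sigma)$ is *$\gamma$-regular at $x$* if there is $S_*$ such that
$$\gamma I\preceq S_*\preceq\gamma^{-1}I,\qquad F(S)-F(S_*)\ge\gamma W_2^2(S,S_*)\quad\text{for all }S\in\mathbb S^d_+ .$$
For a fixed design, the minimax relative risk is
$$\mathcal R(n,d,\delta,\gamma)=\inf_{\hat S}\ \sup\ \frac{\mathbb E\,W_2^2(\hat S,S_*)}{\operatorname{Tr}S_*}.$$
The supremum is over $\gamma$-regular laws with this design and $\Sigma^{1/2}\in\mathcal A_\delta$. The estimator sees $n$ independent observations and may know the design, $\delta$ and $\gamma$.

The zero matrix has relative risk $1$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Lower bounds for all estimators

**Theorem 3.2 (Nearly linear sample complexity).** *Fix a design with $\mathbb P(w<0)>0$ and fix $\varepsilon\in(0,1)$. For every sufficiently large $d$, there are $\delta$ and $\gamma$ with $\max\{\kappa,1/\gamma\}\le(\log d)^{C/\varepsilon}$ such that*
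$$\mathcal R(n,d,\delta,\gamma)\ge\tfrac1{20}\qquad\text{for all }n\le d^{1-\varepsilon}.$$

For Gaussian covariates, the hypothesis holds at every $x\ne\bar x$. For $X$ uniform on $\{\pm1\}$, it holds whenever $|x|>1$. In the latter design, (1) returns the conditional barycenters at $x=\pm1$, so the model is correctly specified on the support of $X$.

When the eigenvalue range is fixed, the transition occurs at (3).

**Theorem 3.3 (Exact threshold).** *Fix a design and $\delta\in(0,1)$.*

1. *If $\delta\,\mathbb E|w|\le1$, then $\mathcal R(n,d,\delta,\gamma)\le128\,\mathbb E[w^2]/(\gamma^7n)$ for all $n,d,\gamma$.*
2. *If $\delta\,\mathbb E|w|>1$, then for every $a\ge1$ there is $\gamma>0$, independent of $d$, such that $\mathcal R(n,d,\delta,\gamma)\ge1/20$ for all sufficiently large $d$ and all $n\le(\log d)^a$.*

Both lower bounds follow from one nonasymptotic statement.

**Proposition 3.4.** *Suppose $\omega:=\min\{1,(\delta\,\mathbb E|w|-1)/2\}>0$. Let $Q\ge4$ be a power of two, $m\ge1$ and $d\ge2Q^m$. With $\gamma=\omega^2(\delta^Q/Q)^C$,*
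$$\mathcal R(n,d,\delta,\gamma)\ge\tfrac1{20}\qquad\text{whenever}\quad n\le\tfrac12\tbinom{m+Q-2}{m}.$$

The hard instances are built in Appendix B, and all results are proved in Appendix C. In the other direction, polynomially many observations always suffice.

**Proposition 3.5.** *For every design, $\mathcal R(n,d,\delta,\gamma)\le C\gamma^{-5/2}d\sqrt{\mathbb E[w^2]/n}$.*

### 3.3 Failure of the empirical minimizer without a covariate effect

Estimator (2) can also fail on problems that are statistically easy.

**Theorem 3.6.** *Let $X$ be uniform on $\{\pm1\}$, fix $\varepsilon\in(0,1)$, and let $n=\lfloor d^{1-\varepsilon}\rfloor$. For every sufficiently large $d$, there are a query $x$ and a response $\Sigma$ independent of $X$, with $\max\{|x|,\kappa\}\le(\log d)^{C/\varepsilon}$, such that:*

1. *with probability tending to one as $d\to\infty$, every minimizer in (2) satisfies $W_2^2(\hat S_{\rm emp},S_*)\ge\operatorname{Tr}S_*$;*
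2. *the one-pass estimator of Theorem 4.1 has relative risk at most $(\log d)^{C/\varepsilon}/n$.*

Here $F$ is an ordinary barycenter objective. The failure is caused entirely by the signs of the empirical weights, and it persists when (2) is solved exactly.

## 4 Stochastic gradient methods

### 4.1 A one-pass method under dominance

The Euclidean gradient of $W_2^2(\cdot,A^2)$ at $S$ is $I-T(S,A^2)$, where $T(S,A^2)=A(ASA)^{-1/2}A$. Put $\alpha=\gamma^2/8$ and $\mathcal K=\{S:\gamma I\preceq S\preceq\gamma^{-1}I\}$. Let $w_i$ be the weight (1) of observation $i$. The first algorithm is standard projected stochastic gradient descent [17].

> **Algorithm 1:** $\mathrm{SGD}(\mathcal B,S_1,s,N)$
>
> 1. For $i=1,\dots,N$, take an unused observation and set
> $$S_{i+1}=\operatorname{Proj}_{\mathcal B}\Big(S_i-\frac{1+s(w_i-1)}{\alpha i}\big(I-T(S_i,\Sigma_i)\big)\Big).$$
> 2. Return $S_{N+1}$.

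Projections are in Frobenius norm. For all sets used below they amount to clipping eigenvalues, so each step takes a constant number of eigendecompositions.

**Theorem 4.1.** *Suppose the law is $\gamma$-regular at $x$, $\Sigma^{1/2}\in\mathcal A_\delta$, and $\delta\,\mathbb E\big|\mathbb E[w\mid\Sigma]\big|\le1$. Then $\hat S=\mathrm{SGD}(\mathcal K,I,1,n)$ satisfies*
$$\frac{\mathbb E\,W_2^2(\hat S,S_*)}{\operatorname{Tr}S_*}\le\frac{128\,\mathbb E[w^2]}{\gamma^7n}.$$

Dominance is required only after the weights have been averaged given the response. It therefore holds at every query when $X$ and $\Sigma$ are independent.

### 4.2 Continuation beyond dominance

At $\bar x$ all weights equal one. The second algorithm starts there and follows the regression curve along $x_s=\bar x+s(x-\bar x)$, where the weight is $1+s(w-1)$. Given $L_0>0$, set
$$L=3\gamma^{-3/2}\,\mathbb E|w|,\qquad r=\frac{\gamma^3}{32L},\qquad J=\lceil L_0/r\rceil,\qquad N=\Big\lfloor\frac n{J+1}\Big\rfloor .$$

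> **Algorithm 2:** Continuation SGD
>
> 1. Set $\hat S_0=\mathrm{SGD}(\mathcal K,I,0,N)$.
> 2. For $j=1,\dots,J$, let $\mathcal B_j=\{S=S^\top:\|S-\hat S_{j-1}\|_{\rm op}\le r\}$ and set
> $$\hat S_j=\operatorname{Proj}_{\mathcal K}\mathrm{SGD}(\mathcal B_j,\hat S_{j-1},j/J,N).$$
> 3. Return $\hat S_J$.

**Theorem 4.2.** *Suppose $\Sigma^{1/2}\in\mathcal A_\delta$ and the law is $\gamma$-regular at $x_s$ for every $s\in[0,1]$. Suppose the minimizers satisfy $\|S_*(s)-S_*(s')\|_{\rm op}\le L_0|s-s'|$. Then, for every $d$ and every $n\ge J+1$,*
$$\frac{\mathbb E\,W_2^2(\hat S_J,S_*(1))}{\operatorname{Tr}S_*(1)}\le(J+1)^2\Big(\frac{66L^2}{\gamma^4}\Big)^J\,\frac{512\,\mathbb E[w^2]}{\gamma^7n}.$$

The constant is exponential in $J$, but neither $J$ nor $L$ depends on $d$. By Theorem 3.3, regularity at the query alone could not give a dimension-free bound.

## 5 Conclusion

Well-posedness does not make BW Fréchet regression learnable in high dimension. With any negative weight and polylogarithmic conditioning, nearly $d$ observations can be necessary. For a fixed eigenvalue range, Spectral Dominance marks the limit of dimension-free estimation. Beyond that limit, such estimation remains possible by following a stable regression curve.

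Three questions remain open. Our bounds place the exponent of $d$ between $1$ and $2$ without determining it. When $\kappa$ and $\gamma$ are both constant, we prove only lower bounds that are powers of $\log d$. We also do not know whether the exponential constant in Theorem 4.2 is necessary.

## Appendix

Appendix A collects facts about the BW distance. Appendix B constructs the hard instances. Appendix C proves the results of Sections 3 and 4.

## A Preliminaries on the Bures–Wasserstein distance

Let $\|\cdot\|_*$ be the nuclear norm and put $\phi_A(Y)=\|AY\|_*$. For $A,Y\succeq0$ we have [18]
$$W_2^2(Y^2,A^2)=\|Y\|_F^2+\|A\|_F^2-2\phi_A(Y)=\min_{O^\top O=I}\|Y-AO\|_F^2\le\|Y-A\|_F^2, \tag{4}$$
with equality in the last step if $A$ and $Y$ commute. If $aI\preceq S,S'\preceq bI$, then
$$\tfrac1{4b}\|S-S'\|_F^2\le W_2^2(S,S')\le\tfrac1{4a}\|S-S'\|_F^2. \tag{5}$$
The left inequality follows by expanding $S-S'$ in the optimally aligned factors from (4). For the right one, put $D=S^{1/2}-S'^{1/2}$ and take the inner product of $S-S'=S^{1/2}D+DS'^{1/2}$ with $D$.

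Let $R_u=(S+u^2\Sigma^{-1})^{-1}$. The integral formula for the inverse square root gives the map $T$ and the Hessian $\mathcal H$ of $W_2^2(\cdot,\Sigma)$:
$$T(S,\Sigma)=\frac2\pi\int_0^\infty R_u\,du,\qquad \mathcal H_{S,\Sigma}[E]=\frac2\pi\int_0^\infty\operatorname{Tr}(R_uER_uE)\,du .$$
For symmetric $E$, the quantity $\operatorname{Tr}(RERE)$ is nonnegative and increasing in $R\succeq0$. Together with a change of variable, this gives the following.

**Lemma A.1.** *Both $T$ and $\mathcal H$ are nonnegative, increasing in $\Sigma$ and decreasing in $S$. Moreover,*
$$\mathcal H_{aS,b\Sigma}=a^{-3/2}b^{1/2}\mathcal H_{S,\Sigma},\qquad \mathcal H_{I,I}[E]=\tfrac12\|E\|_F^2,$$
*and $T(S,A^2)\preceq2S^{-1/2}$ for $A\in\mathcal A_\delta$.*

**Lemma A.2.** *Let $A\in\mathcal A_\delta$. The function $\phi_A$ is convex, $2$-Lipschitz in nuclear norm, and smooth at invertible matrices. If $Y_0\succeq\tau I$ with $\tau>0$, then for every $E$,*
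$$0\le\phi_A(Y_0+E)-\phi_A(Y_0)-\langle\nabla\phi_A(Y_0),E\rangle\le\tau^{-1}\|E\|_F^2 .$$

*Proof.* Only the upper bound needs an argument. Let $P=(AY_0^2A)^{1/2}$. By Cauchy–Schwarz,
$$\phi_A(Y)\le\tfrac12\operatorname{Tr}P+\tfrac12\operatorname{Tr}(Y^\top AP^{-1}AY),$$
with equality at $Y_0$. Hence both sides have the same gradient at $Y_0$. Finally, $AP^{-1}A=T(Y_0^2,A^2)\preceq2\tau^{-1}I$. ∎

## B Construction of the hard instances

A *measure* here is a finite formal sum $\nu=\sum_ia_i[A_i]$ with $a_i\in\mathbb R$ and $A_i\in\mathcal A_\delta$. We never cancel terms. Put $|\nu|=\sum_i|a_i|$ and
$$\Phi_\nu(Y)=\sum_ia_i\phi_{A_i}(Y),\qquad H_\nu(Y)=\|Y\|_F^2-2\Phi_\nu(Y).$$
Fix $Q,m,\delta$ as in Proposition 3.4, and set
$$M=Q^m,\qquad q=Q-1,\qquad t=1-1/Q\ge\tfrac34,\qquad\Theta=Q\delta^{-Q}.$$
Call a quantity *moderate* if its absolute value is at most $\Theta^C$.

Split $\mathbb R^{2M}$ into planes, called *sites*, indexed by $j\in\mathbb F_Q^m$. Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_3=\operatorname{diag}(1,-1)$. Every diagonal $Y\succeq0$ has the form $\bigoplus_j(u_jI+v_j\sigma_3)$ with $|v_j|\le u_j$. For $c\in\{\pm1\}^M$, define
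$$Y_c=\bigoplus_j(I+tc_j\sigma_3),\qquad Q^{-1}I\preceq Y_c\preceq2I .$$

### B.1 Exponentially many wells

**Lemma B.1.** *There is a measure $\nu_0$, with $|\nu_0|$ moderate, such that $H_{\nu_0}(Y_c)$ does not depend on $c$, and for every diagonal $Y\succeq0$ some $c$ satisfies*
$$H_{\nu_0}(Y)-H_{\nu_0}(Y_c)\ge\tfrac13\|Y-Y_c\|_F^2 .$$

*Proof.* A $2\times2$ matrix $B$ satisfies $\|B\|_*^2=\|B\|_F^2+2|\det B|$. Thus, for $0\le\beta\le\delta$,
$$\|(I+\beta\sigma_1)(uI+v\sigma_3)\|_*=2N_\beta(u,v),\qquad N_\beta(u,v):=\sqrt{u^2+\beta^2v^2}. \tag{6}$$
We will find a combination $h$ of $N_0=u$, $N_{\delta/\sqrt2}$ and $N_\delta$, with moderate coefficients, such that
$$\mathcal E:=u^2+v^2-2h+1+t^2\ge\tfrac13\big[(u-1)^2+(|v|-t)^2\big],\qquad\mathcal E(1,\pm t)=0. \tag{7}$$
Placing the same coefficients on the matrices $\bigoplus_j(I+\beta\sigma_1)$ then defines $\nu_0$.

By continuity, assume $u>0$. Write $n_0=N_\delta(1,t)$ and $e=N_\delta-n_0u$. Define
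$$P=\sqrt{(1+n_0^2)(u^2+N_\delta^2)}-(u+n_0N_\delta).$$
The square root is a multiple of $N_{\delta/\sqrt2}$. The squares of the two terms differ by $e^2$, and each term is at most $3u$. Hence $P\ge e^2/(6u)$, and $P=0$ when $e=0$. Take
$$h=h_0-480\delta^{-4}P,\qquad h_0=\delta^{-2}n_0N_\delta-(\delta^{-2}-1)u\le2u .$$

If $u\ge8$, then $\mathcal E\ge u^2+v^2-4u+1+t^2\ge\frac12(u^2+v^2+1+t^2)$, which gives (7).

In general, expanding gives
$$\mathcal E=(1+t^2)(u-1)^2+2\delta^{-2}n_0(u-1)e+\delta^{-2}e^2+960\delta^{-4}P,$$
which vanishes at $(1,\pm t)$. The cross term is at least $-\frac12(u-1)^2-4\delta^{-4}e^2$. Also,
$$|e|=\frac{\delta^2|v^2-t^2u^2|}{N_\delta+n_0u}\ge\frac{\delta^2}4\big||v|-tu\big| .$$
For $u\le8$ we obtain $\mathcal E\ge(u-1)^2+16\delta^{-4}e^2\ge(u-1)^2+(|v|-tu)^2$. This implies (7). ∎

### B.2 A response that measures a parity

Consider $q$ ordered sites. In site $l$, let $\mathsf a_l,\mathsf b_l$ be the vectors $(1,\pm1)/\sqrt2$, which $\sigma_3$ exchanges. For $s\in\{\pm1\}$, let $U_s$ be the symmetric involution with
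$$U_s\mathsf b_l=\mathsf a_{l+1}\quad(l<q),\qquad U_s\mathsf b_q=s\,\mathsf a_1 .$$

**Lemma B.2.** *Let $A=I-\delta U_s$ and $Y=\bigoplus_{l=1}^q(u_lI+c_lv_l\sigma_3)$. Then $\phi_A(Y)$ depends on $s,c_1,\dots,c_q$ only through $\chi=s\prod_lc_l$, and it is invariant under cyclic shifts of the pairs $(u_l,v_l)$. If $\Psi_\chi$ is its value when every pair equals $(1,t)$, then*
$$\Delta:=\Psi_{-1}-\Psi_{+1}\ge\frac1{2\Theta}.$$

*Proof.* In the basis $\mathsf a_1,\mathsf b_1,\dots,\mathsf a_q,\mathsf b_q$, the off-diagonal entries of $Y$ and $U_s$ are the alternating edges of a cycle of length $2q$. Negating a basis vector flips the signs of its two edges and preserves the nuclear norm. Thus only the product of the signs matters. This proves the first two claims.

Now take $c_l=1$, $s=\chi$ and $(u_l,v_l)=(1,t)$. For each complex $z$ with $z^q=\chi$, the vectors $\sum_lz^l\mathsf a_l$ and $\sum_lz^l\mathsf b_l$ span a plane invariant under $A$ and $Y$. These planes are orthogonal. On each of them,
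$$A=\begin{pmatrix}1&-\delta\bar z\\-\delta z&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&t\\t&1\end{pmatrix}.$$
The $2\times2$ identity used for (6) gives $\Psi_\chi=2\sum_{z^q=\chi}|1-\rho z|$, where $\rho=\delta t$.

Write $\sqrt{1-z}=1-\sum_{l\ge1}b_lz^l$, where $b_l>0$ and $\sum_lb_l=1$. For $|z|=1$,
$$|1-\rho z|=a_0(\rho)-\sum_{j\ge1}a_j(\rho)(z^j+\bar z^j),\qquad a_j(\rho)=\rho^j\Big(b_j-\sum_{l\ge1}b_lb_{l+j}\rho^{2l}\Big)\ge\rho^ja_j(1).$$
The Fourier series of $2|\sin(\vartheta/2)|$ gives $a_j(1)=4/(\pi(4j^2-1))$. Summing over the roots, and using $t^q\ge1/\mathrm e$,
$$\Delta=8q\sum_{i\text{ odd}}a_{iq}(\rho)\ge\frac{8\rho^q}{\pi q}\ge\frac{\delta^Q}{2Q}.\qquad∎$$

### B.3 The code

Let
$$\mathcal C=\Big\{c\in\{\pm1\}^{\mathbb F_Q^m}:\ \prod_{j\in\ell}c_j=1\text{ for every affine line }\ell\Big\}.$$
This is a vector space over $\mathbb F_2$, written multiplicatively. Let $K$ be its dimension. A set of sites *determines* $j$ if the coordinate functional at $j$ lies in the span of the coordinate functionals of that set.

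**Lemma B.3.** *We have $K\ge\binom{m+Q-2}m$. Any $n$ sites determine at most $nM/K$ sites.*

*Proof.* Since $\sum_{a\in\mathbb F_Q}a^i=0$ for $0\le i\le Q-2$, every polynomial of total degree at most $Q-2$ sums to zero on every line. Distinct polynomials of this degree give distinct functions. The line–point incidence matrix has the same rank over $\mathbb F_2$ and $\mathbb F_Q$, which proves the first claim.

Choose $K$ sites with independent functionals. Since $\mathcal C$ is translation invariant, every translate of this set is independent, and so contains at most $n$ determined sites. Averaging over translates proves the second claim. ∎

The lines through a site $k$ partition the other sites into $(M-1)/q\ge M/Q$ sets of size $q$. Fix an order on each set. For $b\in\{\pm1\}$, let $A_{k,b}\in\mathcal A_\delta$ be the identity on site $k$ and $I-\delta U_{-b}$ on each of these sets. By Lemma B.2, for every $c\in\{\pm1\}^M$,
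$$\phi_{A_{k,b}}(Y_c)=2+\frac{M-1}q\Psi_{-1}-\Delta\cdot\#\Big\{\ell\ni k:\prod_{j\in\ell\setminus\{k\}}c_j\ne b\Big\}. \tag{8}$$

### B.4 Selecting one well

For $d\ge2M$, let $d'\ge d/2$ be the largest multiple of $2M$ not exceeding $d$. For a $2M\times2M$ matrix $B$, write $\tilde B=B\oplus\dots\oplus B\oplus I_{d-d'}$.

**Lemma B.4.** *There are $\eta>0$, a moderate $\Lambda\ge Q$, and a measure $\nu_\circ$ in dimension $d$ with the following property. For every $c^*\in\mathcal C$, the measure $\nu=\nu_\circ+\frac\eta M\sum_k[\tilde A_{k,c_k^*}]$ satisfies $|\nu|\le\Lambda$ and*
$$H_\nu(D)-H_\nu(\tilde Y_{c^*})\ge\Lambda^{-1}\|D-\tilde Y_{c^*}\|_F^2\qquad\text{for all diagonal }D\succeq0 .$$

*Proof.* We first work on diagonal matrices in dimension $2M$. Let $G=\frac1M\sum_k\phi_{A_{k,c_k^*}}$.

**Step 1: values at the wells.** Suppose $c$ differs from $c^*$ at $f$ sites. Call a pair $k\in\ell$ *violated* if $\prod_{j\in\ell\setminus\{k\}}c_j\ne c_k^*$.

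If a line $\ell$ has no violated pair, then $c_kc_k^*=\prod_{j\in\ell}c_jc_j^*$ for every $k\in\ell$. Thus $cc^*$ is constant on $\ell$. Since $Q$ is even, the product equals $1$, so $c=c^*$ on $\ell$.

At least $fM/Q^2$ lines meet the disagreement set, and each has a violated pair. By (8) and $\|Y_c-Y_{c^*}\|_F^2=8t^2f$,
$$G(Y_{c^*})-G(Y_c)\ge\frac{\Delta f}{Q^2}\ge g\|Y_c-Y_{c^*}\|_F^2,\qquad g:=\frac1{16\Theta Q^2}. \tag{9}$$

**Step 2: removing the gradient.** Use the coordinates $Y=\bigoplus_j(u_jI+c_j^*v_j\sigma_3)$. Every cycle in $G$ then has $\chi=-1$. By cyclic invariance, the partial derivatives of $G$ in $(u_j,v_j)$ at $Y_{c^*}$ are the same for all $j$ and all $c^*$. By Lemma A.2, they are at most $4$ in absolute value.

At $(1,t)$, the gradients of $N_0$ and $N_\delta$ are $(1,0)$ and $(1,\delta^2t)/n_0$. By (6), there is therefore a measure $\nu_1$ on the two matrices $I$ and $\bigoplus_j(I+\delta\sigma_1)$ such that $G_1=G-\Phi_{\nu_1}$ has zero gradient at $Y_{c^*}$. This measure does not depend on $c^*$, and $|\nu_1|$ is moderate. Since $\Phi_{\nu_1}(Y_c)$ does not depend on $c$, inequality (9) also holds for $G_1$.

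**Step 3: growth.** Put $L_1=2Q(1+|\nu_1|)$. By Lemma A.2, $\nabla G_1$ is $L_1$-Lipschitz on $\{Y\succeq I/Q\}$. Given a diagonal $D\succeq0$, choose $c$ by Lemma B.1, and set $a=\|D-Y_c\|_F$ and $b=\|Y_c-Y_{c^*}\|_F$. Lemma A.2 at $Y_c$, together with (9), gives
$$G_1(D)\le G_1(Y_{c^*})-gb^2+L_1ab+\tfrac12L_1a^2 .$$
Let $\eta=g/(12L_1^2)$ and $\nu=\nu_0-\eta\nu_1+\frac\eta M\sum_k[A_{k,c^*_k}]$. Then $H_\nu=H_{\nu_0}-2\eta G_1$, so
$$H_\nu(D)-H_\nu(Y_{c^*})\ge\Big(\frac13-\eta L_1-\frac{\eta L_1^2}g\Big)a^2+\eta gb^2\ge\frac{\eta g}2\|D-Y_{c^*}\|_F^2 .$$

**Step 4: padding.** Let $z$ be the sum of the coefficients of $\nu$, which does not depend on $c^*$. Replace each $A$ by $\tilde A$, and add
$$\frac{1-z}\delta\Big([I_{d'}\oplus(1+\delta)I_{d-d'}]-[I]\Big).$$
On diagonal matrices, the new function is a sum of copies of $H_\nu$ and of terms $y^2-2y$ for the remaining coordinates. The lemma follows. ∎

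### B.5 From diagonal matrices to the whole cone

Let $Z$ be a uniformly random diagonal sign matrix. For $\nu=\sum_ia_i[A_i]$, put $\bar\nu=\sum_ia_i\,\mathbb E[ZA_iZ]$, where the expectation averages point masses.

**Lemma B.5.** *Let $\Lambda\ge2$ and $|\nu|\le\Lambda$. Let $Y_*$ be diagonal with $\Lambda^{-1}I\preceq Y_*\preceq2I$. Suppose $H_\nu(D)-H_\nu(Y_*)\ge\Lambda^{-1}\|D-Y_*\|_F^2$ for all diagonal $D\succeq0$. Let $\zeta$ be the law of $I+\delta Z$, and put*
$$\nu'=\bar\nu+B([I]-\zeta),\qquad B=128\cdot4608\,\Lambda^{11}\delta^{-2}.$$
*Then, for every $Y\in\mathbb S^d_+$,*
$$H_{\nu'}(Y)-H_{\nu'}(Y_*)\ge\frac1{4\Lambda}\|Y-Y_*\|_F^2 .$$

*Proof.* Write $\Phi=\Phi_{\bar\nu}$, so that $\Phi(Y)=\mathbb E\,\Phi_\nu(ZYZ)$. This function agrees with $\Phi_\nu$ on diagonal matrices and is $2\Lambda$-Lipschitz in nuclear norm. By symmetry, its gradient at a positive-definite diagonal matrix is diagonal. Moreover,
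$$H_{\nu'}=H_{\bar\nu}+2B\Pi,\qquad\Pi(Y)=\mathbb E\|(I+\delta Z)Y\|_*-\operatorname{Tr}Y,\qquad\Pi(Y_*)=0 .$$

**Step 1: large eigenvalues.** Obtain $Y_1$ by capping the eigenvalues of $Y$ at $3\Lambda$, and put $Y_2=Y-Y_1$. Since $\|Y\|_F^2=\|Y_1\|_F^2+6\Lambda\operatorname{Tr}Y_2+\|Y_2\|_F^2$,
$$H_{\bar\nu}(Y)\ge H_{\bar\nu}(Y_1)+\|Y_2\|_F^2+2\Lambda\operatorname{Tr}Y_2. \tag{10}$$

**Step 2: off-diagonal entries.** Split $Y_1=D+O$ into its diagonal and off-diagonal parts. Let $\tau=1/(64\Lambda^4)$, and obtain $D'$ by raising to $\tau$ the diagonal entries of $D$ that are below $\tau$. Each such entry of $D$ differs from the corresponding entry of $Y_*$ by at least $1/(2\Lambda)$. Hence $\|D'-D\|_*\le4\Lambda^2\tau\|D-Y_*\|_F^2$.

Since $\langle\nabla\Phi(D'),O\rangle=0$, Lemma A.2 gives
$$|\Phi(Y_1)-\Phi(D)|\le4\Lambda\|D'-D\|_*+|\Phi(D'+O)-\Phi(D')|\le\frac{\|D-Y_*\|_F^2}{4\Lambda}+64\Lambda^5\|O\|_F^2 .$$
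Using the hypothesis at $D$ and $\|Y_1\|_F^2=\|D\|_F^2+\|O\|_F^2$, we obtain
$$H_{\bar\nu}(Y_1)-H_{\bar\nu}(Y_*)\ge\frac1{2\Lambda}\|Y_1-Y_*\|_F^2-128\Lambda^5\|O\|_F^2. \tag{11}$$

**Step 3: the penalty.** The matrix $\Omega=Y_1Z-ZY_1$ is skew-symmetric, with $\|\Omega\|_{\rm op}\le6\Lambda$ and $\mathbb E\|\Omega\|_F^2=2\|O\|_F^2$. We have $\operatorname{Tr}(\Omega Y)=0$ and
$$\operatorname{Tr}(\Omega ZY)=\tfrac12\langle\Omega,YZ-ZY\rangle\ge\tfrac12\|\Omega\|_F^2 .$$
The inequality holds entry by entry in an eigenbasis of $Y$, because capping is nondecreasing and $1$-Lipschitz.

For $s>0$, the remainder $R=\mathrm e^{s\Omega}-I-s\Omega$ satisfies $\|R\|_*\le\frac12s^2\|\Omega\|_F^2$ and $\|R\|_{\rm op}\le18s^2\Lambda^2$. As $\mathrm e^{s\Omega}$ is orthogonal,
$$\begin{aligned}\|(I+\delta Z)Y\|_*&\ge\operatorname{Tr}\big(\mathrm e^{s\Omega}(I+\delta Z)Y\big)\\&\ge\operatorname{Tr}Y+\delta\operatorname{Tr}(ZY)+\tfrac{s\delta}2\|\Omega\|_F^2-6\Lambda\|R\|_*-2\|R\|_{\rm op}\operatorname{Tr}Y_2 .\end{aligned}$$
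Taking expectations gives $\Pi(Y)\ge(s\delta-6\Lambda s^2)\|O\|_F^2-36\Lambda^2s^2\operatorname{Tr}Y_2$. With $s=\delta/(4608\Lambda^6)$,
$$2B\Pi(Y)\ge128\Lambda^5\|O\|_F^2-2\Lambda\operatorname{Tr}Y_2. \tag{12}$$
Adding (10)–(12) yields
$$H_{\nu'}(Y)-H_{\nu'}(Y_*)\ge\frac1{2\Lambda}\|Y_1-Y_*\|_F^2+\|Y_2\|_F^2\ge\frac1{4\Lambda}\|Y-Y_*\|_F^2.\qquad∎$$

## C Proofs of the theorems and propositions

**Proof of Proposition 3.4.** For $c^*\in\mathcal C$, apply Lemma B.5 to the measure of Lemma B.4, with $Y_*=\tilde Y_{c^*}$. Split the result as $\nu'=\nu^+-\nu^-$ according to the signs of its coefficients. The masses $m_\pm$ of $\nu^\pm$ are moderate, at least one, and independent of $c^*$.

**Step 1: the joint law.** Let $\theta=\omega/(m_++m_-)$. Since $\omega\le1$ and $\omega\le\mu_--\frac{1-\delta}{1+\delta}\mu_+$,
$$1\le\frac{\mu_+-\theta m_+}{\mu_--\theta m_-}\le\frac{1+\delta}{1-\delta}.$$
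We can therefore choose $a_\pm\in[1-\delta,1+\delta]$ with $(\mu_+-\theta m_+)a_+=(\mu_--\theta m_-)a_-$.

Given $X$ with $\pm w>0$, draw $A$ from $\nu^\pm/m_\pm$ with probability $\theta m_\pm/\mu_\pm$, and otherwise set $A=a_\pm I$. If $w=0$, set $A=I$. Put $\Sigma=A^2$.

The contributions of $a_+I$ and $a_-I$ cancel, so $\mathbb E[w\phi_A(Y)]=\theta\Phi_{\nu'}(Y)$. By (4),
$$F(\theta^2Y^2)=\theta^2H_{\nu'}(Y)+\text{const}.$$
Thus $F$ is minimized at $S_{c^*}:=\theta^2\tilde Y_{c^*}^2$, and $F(S)-F(S_{c^*})\ge W_2^2(S,S_{c^*})/(4\Lambda)$. The eigenvalues of $S_{c^*}$ lie in $[\theta^2/Q^2,4]$. The law is therefore $\gamma$-regular with $\gamma=\omega^2\Theta^{-C}$.

**Step 2: information in the sample.** Draw $c^*$ uniformly from $\mathcal C$. The law depends on $c^*$ only through the responses $A=Z\tilde A_{k,c_k^*}Z$, with $k$ uniform. The sample is thus a function of two things: randomness independent of $c^*$, including sites $k_1,\dots,k_n$, and the bits $c^*_{k_1},\dots,c^*_{k_n}$. Reveal both to the estimator.

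The posterior is uniform on the codewords with those bits. Since $n\le K/2$, Lemma B.3 leaves at least $M/2$ sites undetermined, and each of them carries a uniform sign. Two independent posterior draws $c,c'$ therefore differ in at least $M/4$ sites on average. By the commuting case of (4),
$$\mathbb E\,W_2^2(S_c,S_{c'})\ge\theta^2\cdot\frac{d'}{2M}\cdot8t^2\cdot\frac M4=\theta^2t^2d' .$$
By the triangle inequality, every estimate has posterior risk at least $\theta^2t^2d'/4$. Finally, $\operatorname{Tr}S_{c^*}\le\theta^2(2+t^2)d'$. The relative risk is at least
$$\frac{t^2}{4(2+t^2)}\ge\frac9{164}>\frac1{20}.\qquad∎$$

**Proof of Theorem 3.2.** Let $Q$ be the least power of two with $Q\ge(\log d)^{2/\varepsilon}$. Take $m=\lfloor\log_Q(d/2)\rfloor$ and $\delta=1-1/Q$. Then $\kappa\le4Q^2$ and $\delta^Q\ge1/4$. Since $\mathbb E|w|>1$, the number $\omega$ is bounded away from zero for large $d$. Hence $\kappa$ and $1/\gamma$ are at most $(\log d)^{C/\varepsilon}$.

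For large $d$ we have $2\le m\le\log d\le Q^{\varepsilon/2}$, so
$$\binom{m+Q-2}m\ge\Big(\frac Qm\Big)^m\ge Q^{m(1-\varepsilon/2)}\ge\Big(\frac d{2Q}\Big)^{1-\varepsilon/2}. \tag{13}$$
This eventually exceeds $2d^{1-\varepsilon}$, and Proposition 3.4 applies. ∎

**Proof of Theorem 3.3.** Part 1 follows from Theorem 4.1 and Jensen's inequality. For part 2, fix a power of two $Q\ge a+3$ and take $m=\lfloor\log_Q(d/2)\rfloor$. The constant $\gamma$ in Proposition 3.4 does not depend on $d$. For large $d$, we have $\binom{m+Q-2}m\ge m^{Q-2}/(Q-2)!\ge2(\log d)^a$. ∎

**Proof of Proposition 3.5.** Let $\hat Y$ minimize $\|Y\|_F^2-\frac2n\sum_iw_i\phi_{A_i}(Y)$ over $0\preceq Y\preceq\gamma^{-1/2}I$. Regularity gives
$$\gamma W_2^2(\hat Y^2,S_*)\le4\sup_Y\Big|\frac1n\sum_iw_i\phi_{A_i}(Y)-\mathbb E[w\phi_A(Y)]\Big| .$$
The function $w\phi_A$ vanishes at zero and is $2d|w|$-Lipschitz in operator norm. For $0<u\le1$, the index set has a $u\gamma^{-1/2}$-net of size at most $(3/u)^{d^2}$. Symmetrization and Dudley's entropy integral bound the expected supremum by $C\gamma^{-1/2}d^2\sqrt{\mathbb E[w^2]/n}$. Now use $\operatorname{Tr}S_*\ge\gamma d$. ∎

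**Proof of Theorem 3.6.** Take $Q,m,\delta$ as in the proof of Theorem 3.2. Then $\Delta\ge1/(8Q)$, and $n/K\to0$ by (13). Let $\Sigma=\tilde A_{k,b}^2$, with $(k,b)$ uniform and independent of $X$. Let $x=2^9Q^2$.

**Step 1: the population problem.** By independence, $F$ is a barycenter objective with positive weights on finitely many matrices. By [1, Theorem 3.2 and Proposition 3.3], it has a minimizer $S_*=Y_*^2$ with $Y_*\in\mathcal A_\delta$. In particular, $\operatorname{Tr}S_*\le4d$.

By Lemma A.1, the Hessian of $F$ is at least $1-\delta$ times that of $-2\operatorname{Tr}S^{1/2}$. Integrating from $S_*$ gives
$$F(Y^2)-F(S_*)\ge(1-\delta)\operatorname{Tr}\big[(Y-Y_*)Y_*^{-1}(Y-Y_*)\big]\ge\tfrac{1-\delta}2W_2^2(Y^2,S_*).$$
The law is thus $1/(4Q^2)$-regular. Since $\mathbb E[w\mid\Sigma]=1$ and $\mathbb E[w^2]=1+x^2$, Theorem 4.1 proves part 2.

**Step 2: a codeword that fits the signs.** Condition on the covariates. Both values of $X$ occur with probability $1-2^{1-n}$. In that case $\sum_i\lambda_i=1$ and $\sum_i\lambda_iX_i=x$, so $\sum_i|\lambda_i|\ge x$.

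Call $i$ *fresh* if $k_i$ is not determined by $k_1,\dots,k_{i-1}$. By Lemma B.3, each index fails to be fresh with probability at most $n/K$. By Markov's inequality, with probability at least $1-4n/K$ the fresh indices carry at least three quarters of $\sum_i|\lambda_i|$. Their coordinate functionals are independent. Hence some $c\in\mathcal C$ satisfies $\lambda_ib_ic_{k_i}=|\lambda_i|$ for all fresh $i$, and then $\sum_i\lambda_ib_ic_{k_i}\ge x/2$.

**Step 3: the size of the minimizer.** For codewords, (8) becomes
$$\phi_{A_{k,b}}(Y_c)=\bar\phi+\frac{(M-1)\Delta}{2q}\,bc_k$$
with a constant $\bar\phi\ge0$. Let $\hat\Phi=\sum_i\lambda_i\phi_{A_i}$, where $A_i=\Sigma_i^{1/2}$, and let $Y=Y_c\oplus\dots\oplus Y_c\oplus0$. Then
$$\hat\Phi(Y)\ge\frac{d'\Delta x}{8Q}\ge8d',\qquad\|Y\|_F^2\le2d' .$$
Up to a constant, the objective in (2) is $\|\cdot\|_F^2-2\hat\Phi$ evaluated at $S^{1/2}$. Since $\hat\Phi$ is positively homogeneous, optimality along rays shows that its minimum is $-\operatorname{Tr}\hat S_{\rm emp}$. Its value at $4Y$ is at most $-32d'$. Therefore
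$$\operatorname{Tr}\hat S_{\rm emp}\ge32d'\ge16d\ge4\operatorname{Tr}S_* .$$
The triangle inequality through the zero matrix gives $W_2(\hat S_{\rm emp},S_*)\ge\sqrt{\operatorname{Tr}S_*}$. ∎

The two remaining proofs use the standard recursion for stochastic gradient descent, with an additive slack. Let $F_s$ be the objective at $x_s$, and put $\Gamma=8d\,\mathbb E[w^2]/(\gamma\alpha^2)$.

**Lemma C.1.** *Let $\mathcal B\subset\{S\succeq\gamma I/2\}$ be compact and convex, with $S_1,S^\circ\in\mathcal B$. Let $b\ge0$ and $s\in[0,1]$. Suppose*
$$\langle\nabla F_s(S),S-S^\circ\rangle\ge\alpha\|S-S^\circ\|_F^2-b\qquad\text{on }\mathcal B .$$
*Then Algorithm 1 satisfies $\mathbb E\|S_{N+1}-S^\circ\|_F^2\le\Gamma/N+2b/\alpha$.*

*Proof.* Lemma A.1 gives $\|I-T(S,\Sigma)\|_F^2\le8d/\gamma$ on $\mathcal B$. Also, $\mathbb E(1+s(w-1))^2\le\mathbb E[w^2]$. Since projection is nonexpansive, $e_i=\mathbb E\|S_i-S^\circ\|_F^2$ satisfies
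$$e_{i+1}\le\Big(1-\frac2i\Big)e_i+\frac{2b}{\alpha i}+\frac\Gamma{i^2}.$$
The case $N=1$ is immediate. Induction finishes the proof, because $\frac{i-2}{i-1}+\frac1i\le1$ for $i\ge2$. ∎

**Proof of Theorem 4.1.** Let $\bar w=\mathbb E[w\mid\Sigma]$. By Lemma A.1, $(1-\delta)\mathcal H_{S,I}\le\mathcal H_{S,\Sigma}\le(1+\delta)\mathcal H_{S,I}$. Hence
$$\nabla^2F(S)=\mathbb E[\bar w\,\mathcal H_{S,\Sigma}]\ge(1-\delta\,\mathbb E|\bar w|)\,\mathcal H_{S,I}\ge0 .$$
Convexity, regularity and (5) give, on $\mathcal K$,
$$\langle\nabla F(S),S-S_*\rangle\ge F(S)-F(S_*)\ge\tfrac{\gamma^2}4\|S-S_*\|_F^2 .$$
Lemma C.1 with $b=0$ yields $\mathbb E\|\hat S-S_*\|_F^2\le\Gamma/n$. By (5) and $\operatorname{Tr}S_*\ge\gamma d$, the relative risk is at most $\Gamma/(4\gamma^2dn)$, which is the stated bound. ∎

**Proof of Theorem 4.2.**

**Step 1: convexity near the curve.** We have $\mathbb E|1+s(w-1)|\le\mathbb E|w|$. By Lemma A.1, $\mathcal H_{S,\Sigma}[E]\le3\gamma^{-3/2}\|E\|_F^2$ for $S\succeq\gamma I/2$. So $\nabla F_s$ is $L$-Lipschitz on that set. Regularity and (5) show that the Hessian of $F_s$ at $S_*(s)$ is at least $\gamma^2/2$.

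Suppose $\|S-S_*(s)\|_{\rm op}\le2r$, and put $\xi=2r/\gamma\le1/2$. Then $(1-\xi)S_*(s)\preceq S\preceq(1+\xi)S_*(s)$. Lemma A.1 gives
$$\big|\mathcal H_{S,\Sigma}[E]-\mathcal H_{S_*(s),\Sigma}[E]\big|\le4\xi\,\mathcal H_{S_*(s),\Sigma}[E].$$
The Hessian of $F_s$ therefore changes by at most $4\xi L=\gamma^2/4$. Thus $F_s$ is $\gamma^2/4$-strongly convex on this operator-norm ball.

**Step 2: one stage.** Condition on the earlier stages. Put $s=j/J$ and
$$E=\hat S_{j-1}-S_*\big(\tfrac{j-1}J\big),\qquad S^\circ=S_*(s)+E .$$
Since $L_0/J\le r$, we have $S^\circ\in\mathcal B_j$. For $S\in\mathcal B_j$, the matrix $S-E=S_*(s)+(S-S^\circ)$ lies in the ball of Step 1. Both $S$ and $S-E$ are at least $\gamma I/2$. Comparing the gradients at these two points,
$$\langle\nabla F_s(S),S-S^\circ\rangle\ge\frac{\gamma^2}4\|S-S^\circ\|_F^2-L\|E\|_F\|S-S^\circ\|_F\ge\alpha\|S-S^\circ\|_F^2-\frac{2L^2}{\gamma^2}\|E\|_F^2 .$$

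**Step 3: the recursion.** Let $\epsilon_j=\mathbb E\|\hat S_j-S_*(j/J)\|_F^2$. Projection onto $\mathcal K$ does not increase the distance to $S_*(j/J)$. Lemma C.1 therefore gives
$$\epsilon_j\le\frac{2\Gamma}N+\Big(2+\frac{64L^2}{\gamma^4}\Big)\epsilon_{j-1}\le\frac{2\Gamma}N+\frac{66L^2}{\gamma^4}\,\epsilon_{j-1}.$$
At $s=0$ all weights equal one, so the proof of Theorem 4.1 gives $\epsilon_0\le\Gamma/N$. Hence $\epsilon_J\le2(J+1)(66L^2/\gamma^4)^J\,\Gamma/N$. The theorem follows from $N\ge n/(2(J+1))$, inequality (5), and $\operatorname{Tr}S_*(1)\ge\gamma d$. ∎
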